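# The Privacy Levels That Coupling Strategies Can Prove with Coins and Dice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A winning coupling strategy, in the sense of Albarghouthi and Hsu, proves $\epsilon$-differential privacy by pairing the samples of two synchronized runs, one sampling statement at a time and at non-negative cost. We ask which numbers occur as the least budget of such a proof when every sampling statement rolls a fair $d$-sided die. (*i*) For fair coins, they are exactly the logarithms of the positive integers. (*ii*) For $d\ge3$, they form a closed well-ordered set whose order type is exactly the Veblen ordinal $\varphi_{2d-4}(0)$. (*iii*) For every $d\ge2$, the smallest positive one is $\ln\frac d{d-1}$, and all positive ones are transcendental. (*iv*) For large even $d$, every $\epsilon$-private mechanism with finitely many inputs and outputs has an exact implementation with a winning strategy of budget $\epsilon+O(d^{-1/2})$, where the constant is independent of the mechanism.

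## 1 Introduction

Proofs of differential privacy usually treat a draw from the Laplace distribution as a single step. An implementation must build that draw from random bits or words, and exact constructions are known [BV18, CKS20]. A verifier that examines the implementation sees a program that flips coins or rolls dice.

Albarghouthi and Hsu [AH18] describe privacy proofs as *coupling strategies* in a game. At each sampling statement the prover pairs the outcomes of two runs and attaches a cost to each pair. An adversary then picks a pair. The prover must make the outputs match while staying within a budget. Their tool searches a few families of couplings, but their definition admits every coupling. It therefore assigns to each program a best provable privacy level, independent of any solver or assertion language. We ask which numbers these levels can be.

### 1.1 State of the Art on the Power of Coupling Proofs

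**Couplings of output distributions.** Privacy is equivalent to the existence of a suitable approximate coupling between the two output distributions [BEH+19]. Any loss in a coupling proof thus comes from building that coupling step by step.

**Couplings of program steps.** The logic apRHL [BGG+16], randomness alignment [ZK17] and coupling strategies [AH18] build proofs step by step and come with soundness theorems. Completeness for privacy has been obtained in a different formalism, with quantitative assertions [ABDG25]. To our knowledge, the set of privacy levels that coupling strategies can certify has not been studied.

### 1.2 Our Approach: The Spectrum of a Die

Call a program a *$d$-program* if it terminates almost surely and each of its sampling statements rolls one fair $d$-sided die. Its *certified ratio* is $e^\epsilon$, where $\epsilon$ is the least budget that admits a winning strategy for every output. The *spectrum* $\mathcal S_d$ is the set of finite certified ratios, over all $d$-programs and adjacency relations.

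Let $\varphi_0(\alpha)=\omega^\alpha$, and let $\varphi_{m+1}$ enumerate the fixed points of $\varphi_m$. Thus $\varphi_1(0)$ is the ordinal $\varepsilon_0$.

**Theorem 1.1 (The spectrum).** *Let $d\ge2$.*

1. *$\mathcal S_d$ is a closed, well-ordered set of algebraic numbers. Its two least elements are $1$ and $d/(d-1)$. Each element is attained by a program with two inputs and finitely many reachable states.*
2. *$\mathcal S_2=\{1,2,3,\dots\}$.*
3. *For $d\ge3$, $\mathcal S_d$ has order type $\varphi_{2d-4}(0)$, and $\mathcal S_d\cap[1,2)$ has order type $\varphi_{2d-5}(0)$.*

*Allowing only symmetric adjacency relations gives a subset of $\mathcal S_d$ with the same total order type.*

A coin-flipping program therefore has no winning strategy below $\ln2$, unless adjacent inputs give identical output distributions. With a three-sided die, the levels below $\ln 2$ already have order type $\varepsilon_0$.

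By Lindemann's theorem, $e^\epsilon$ is transcendental for rational $\epsilon>0$. So a mechanism whose exact privacy level is such an $\epsilon$ cannot be certified at that level by any $d$-program that implements it. The discrete Laplace mechanism with rational parameter is an example.

Larger dice nevertheless make the loss uniformly small.

**Theorem 1.2 (Implementations).** *There are absolute constants $c$ and $d_0$ with the following property. For every even $d\ge d_0$, every $\epsilon$-differentially private mechanism with finite input and output sets is computed exactly by a $d$-program of certified ratio at most $\exp(\epsilon+c/\sqrt d)$.*

To guarantee additive loss at most $\eta\le1$ for all finite mechanisms, it is thus necessary to draw at least $\log_2(1/\eta)$ bits per sampling statement, and $2\log_2(1/\eta)+O(1)$ bits suffice.

These results concern the strategies of [AH18]. They do not cover programs with a Laplace primitive, or logics that may rewrite the program or couple several draws at once.

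### 1.3 Outline and Contributions

After an illustration (§2) and the definitions (§3), we proceed as follows.

- We show that an optimal move of the prover solves a scheduling problem (§4).
- We describe optimal schedules by weighted trees, which generate a well-ordered set of algebraic numbers (§5).
- We realize every element of that set by a program (§6) and compute its order type (§7).
- We construct the implementations of Theorem 1.2 (§8).

Related work is discussed in §9. The ordinal computations are in Appendix A.

## 2 Motivation and Illustration

### 2.1 One die or three coins

Consider a mechanism with a private bit $x$. It draws $u$ uniformly from $\{0,\dots,7\}$ and reports whether $u<3+2x$. The output probabilities are $3/8$ and $5/8$, so the true ratio is $5/3$. If $u$ comes from one eight-sided die, a single coupling certifies this ratio.

Now build $u$ from coin flips. Suppose that after outcomes $a$ and $b$ in the two runs, the rest of the proof needs ratio $w_{ab}$. View $a$ as a job, $b$ as a machine, and $w_{ab}$ as a processing time. We show in §4 that ratio $K$ suffices before the flip exactly when the jobs can be divided among the machines with every load at most $K$. There is one restriction: no part of job $a$ may go to machine $b$ if $w_{ab}>K$, because that move would have negative cost.

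With two jobs and two machines, either the permitted pairs contain a perfect matching, or both jobs must use the same machine. The least feasible $K$ is therefore
$$\min\{\max(w_{11},w_{22}),\ \max(w_{12},w_{21}),\ w_{11}+w_{21},\ w_{12}+w_{22}\}.$$
At the end of the program the required ratio is $1$ or $\infty$, so every finite ratio is an integer. No coin-flipping implementation of our mechanism can be certified below $2$.

### 2.2 A three-sided die

With three jobs, splitting becomes useful. Suppose only two machines are usable. One job takes time $p$ and must use the first machine. Another takes time $q$ and must use the second. The third takes time $r$ on the first and $s$ on the second. Equalizing the loads gives
$$K=\frac{rs+ps+qr}{r+s},\qquad\text{provided }p,q,r,s\le K.\tag{1}$$
For $r=s=1$ this is $(p+q+1)/2$, the operation that generates Erickson's *fusible numbers* [ENX22]. Varying $r$ and $s$ gives more. With $p=q=s=1$, iterating in $r$ produces $1,\frac32,\frac85,\frac{21}{13},\dots$, which converges to the golden ratio. A program with a loop attains that limit.

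## 3 Dice Programs and Coupling Strategies

### 3.1 Program Model

We use the control-flow graphs of [AH18]. Each location other than the return location carries an assignment, a two-way branch on a guard, or a sampling statement $v\sim U_d$. Here $U_d$ is uniform on $[d]=\{1,\dots,d\}$. The state space may be infinite. Expressions may denote arbitrary total functions of the state, so deterministic conditional code can be folded into one assignment.

An *adjacency relation* $\Delta$ is a non-empty set of ordered pairs of input states. As in [AH18], it need not be symmetric. The program must terminate with probability one on these inputs. It is *$\epsilon$-differentially private* if
$$\Pr[P(s_1)=j]\le e^\epsilon\Pr[P(s_2)=j]$$
for every $(s_1,s_2)\in\Delta$ and every output $j$. In [AH18] the privacy parameter is also an input variable. We fix its value and treat it as a constant of the program.

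### 3.2 The Coupling Game

**Definition 3.1 (Variable approximate coupling [AH18]).** A *coupling* is a relation $\Lambda\subseteq[d]\times[d]\times\mathbb R_{\ge0}$ for which there are sub-distributions $\mu_L,\mu_R$ on $[d]^2$ such that:

1. the first marginal of $\mu_L$ is $U_d$, and the second marginal of $\mu_R$ is at most $U_d$;
2. both are supported on pairs that occur in $\Lambda$;
3. $\mu_L(a,b)\le e^c\mu_R(a,b)$ for all $(a,b,c)\in\Lambda$.

A *position* consists of a location and two states. A *strategy* assigns a coupling to each position at a sampling location. A *play* starts at the entry location with a pair from $\Delta$ and executes both runs together. At a sampling statement the adversary chooses any $(a,b,c)$ in the assigned coupling. The runs receive $a$ and $b$, and the prover pays $c$.

**Definition 3.2 (Winning [AH18]).** A strategy *wins for output $j$ with budget $\epsilon\ge0$* if the two runs agree on every guard in every play, and every play that reaches the return location satisfies two conditions:

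- its total cost is at most $\epsilon$;
- if the first run returns $j$, then so does the second.

The *certified ratio* $K(P,\Delta)$ is the infimum of $e^\epsilon$ over the budgets for which every output has a winning strategy. By the soundness theorem of [AH18, §4], $P$ is $\epsilon$-differentially private for every such budget.

## 4 Optimal Strategies

**Definition 4.1 (Makespan).** A matrix $w\in[1,\infty]^{d\times d}$ *fits* $K<\infty$ if there is a *schedule* $f\ge0$ with
$$\sum_bf_{ab}=1\ \text{ for all }a,\qquad f_{ab}=0\ \text{ if }w_{ab}>K,\qquad\sum_af_{ab}w_{ab}\le K\ \text{ for all }b.$$
Here $0\cdot\infty=0$, and the last sum is the *load* of column $b$. Let $\mathrm{mk}(w)$ be the least such $K$, or $\infty$ if there is none.

Suppose $w^n$ fits $K_n$, with $w^n\to w$ and $K_n\to K<\infty$. Along a subsequence the schedules have constant support and converge, so $w$ fits $K$. Hence the least $K$ exists. The function $\mathrm{mk}$ is monotone, and the same observation shows that it commutes with non-decreasing limits.

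Fix an output $j$. Put $W^0\equiv1$, and define $W^{n+1}(z)$ by the kind of position $z$:

- At the return location, it is $\infty$ if the first run returns $j$ and the second does not. Otherwise it is $1$.
- At a branch whose guards disagree, it is $\infty$.
- At an assignment or any other branch, it is $W^n(z')$, where $z'$ is the next position.
- At a sampling statement, it is $\mathrm{mk}\big((W^n(z_{ab}))_{a,b}\big)$, where $z_{ab}$ is the position after outcomes $a,b$.

The functions $W^n$ increase to the least solution $W$ of these equations. We call $W(z)$ the *value* of $z$.

**Lemma 4.2 (Value of the game).** *Some strategy wins for $j$ with budget $\epsilon$ if and only if $W(z)\le e^\epsilon$ at every initial position $z$.*

*Proof.* Assume the bound on $W$. At a sampling position of finite value $K$, let $w_{ab}=W(z_{ab})$ and take a schedule $f$ for $K$. Play
$$\Lambda=\{(a,b,\ln(K/w_{ab})):f_{ab}>0\}.$$
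The costs are non-negative, and $\mu_L(a,b)=f_{ab}/d$ and $\mu_R(a,b)=f_{ab}w_{ab}/(dK)$ are witnesses. Plays never reach a position of infinite value. Their costs telescope to at most the logarithm of the initial value, so the strategy wins.

Conversely, fix a winning strategy. We show by induction on $n$ that $W^n(z)\le e^{\epsilon-c}$ whenever a play reaches $z$ having paid $c$.

For $n=0$ we need $c\le\epsilon$. The first run's current state has positive probability, so some finite sequence of rolls takes it to the return location. Every face occurs as a first component of every coupling, so the adversary can follow that sequence. Since costs are non-negative, $c\le\epsilon$.

In the induction step, only sampling positions need an argument. Let $K=e^{\epsilon-c}$, $w_{ab}=W^n(z_{ab})$ and $f=d\mu_L$. If $f_{ab}>0$, some $(a,b,c_{ab})$ lies in $\Lambda$, and so $w_{ab}\le Ke^{-c_{ab}}\le K$. Moreover
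$$\sum_af_{ab}w_{ab}\le dK\sum_a\mu_R(a,b)\le K.$$
Thus $w$ fits $K$. ∎

So $K(P,\Delta)$ is the supremum of $W^n(z)$ over all $n$, all outputs and all initial positions. The infimum defining it is attained when finite.

**Example 4.3 (Subset coupling).** Let $A,B\subseteq[d]$ be non-empty. We will use the standard coupling that ensures $a\in A\Rightarrow b\in B$ at cost $\max(0,\ln(|A|/|B|))$. If $|A|\le|B|$, it is given by a permutation. Otherwise, spread each row of $A$ evenly over $B$, match the other rows injectively outside $B$, and turn this schedule into a coupling as above.

## 5 Balanced Trees

### 5.1 The shape of an optimal schedule

**Definition 5.1 (Balanced tree).** Let $T$ be a tree in the complete bipartite graph of rows and columns, with row set $A$ and column set $B$, where $|A|>|B|\ge1$. Give its edges weights $w_e\in[1,K]$. We call $(T,w,K)$ *balanced* if some $f\ge0$ on the edges of $T$ has row sums $1$ on $A$ and loads exactly $K$ on $B$. An edge is *heavy* if $w_e=K$, and *light* otherwise.

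Since $\sum_e f_e=|A|$ and $\sum_e f_ew_e=|B|K$, a balanced tree satisfies
$$K\ge\frac{|A|}{|B|}\ge\frac d{d-1},\qquad\sum_ef_e\Big(1-\frac{w_e}K\Big)=|A|-|B|\ge1.\tag{2}$$
Each term of the last sum is below $1$, so at least two edges are light. There are at most $2d-2$ edges, so **at most $2d-4$ edges are heavy**. By compactness, a finite limit of balanced triples on one tree is balanced.

**Lemma 5.2 (Rigidity).** *Let $(T,w,K)$ be balanced. Suppose $u'_e\ge w_e/K$ on every edge, strictly on light edges. Then no $f'\ge0$ on $T$ has row sums $1$ and satisfies $\sum_af'_{ab}u'_{ab}\le1$ for all $b\in B$.*

*Proof.* Put $u=w/K$. Since $T$ is a tree, there are positive numbers $\alpha_a,\beta_b$ with $\alpha_a=\beta_bu_{ab}$ on every edge. The balancing schedule gives $\sum\alpha_a=\sum\beta_b$. If $f'$ existed, then
$$\sum_a\alpha_a=\sum_b\beta_b\sum_af'_{ab}u_{ab}\le\sum_b\beta_b\sum_af'_{ab}u'_{ab}\le\sum_b\beta_b.$$
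Equality holds throughout. So $f'$ uses only heavy edges, and its column sums are all $1$. This gives $|A|=|B|$, a contradiction. ∎

**Corollary 5.3 (Monotonicity).** *Let $(T,w,K)$ and $(T,w',K')$ be balanced, and let $S$ be a set of edges that are heavy in both. If $w\le w'$ outside $S$, then $K\le K'$.*

*Proof.* Otherwise $u'=w'/K'$ contradicts Lemma 5.2. ∎

Given a weighted tree, let $\widehat w$ be the matrix that equals $w$ on $T$, equals $1$ on a fixed matching of the rows outside $A$ into the columns outside $B$, and is $\infty$ elsewhere.

**Lemma 5.4 (Makespans and trees).**

1. *If $(T,w,K)$ is balanced, then $\mathrm{mk}(\widehat w)=K$.*
2. *If $K=\mathrm{mk}(w)$ is finite and is not an entry of $w$, then $(T,w|_T,K)$ is balanced for some $T$.*

*Proof.* (1) The matrix fits $K$. If it fitted some $K'<K$, then $u'=w/K'$ would contradict Lemma 5.2.

(2) Call a column *full* if its load is $K$. Choose a schedule for $K$ with the fewest full columns and, subject to that, the smallest support. All entries it uses are below $K$, so minimality of $K$ forces a full column. Let $T$ be that column's component in the support.

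Every column of $T$ is full. Otherwise some row meets both a full and a non-full column, and moving a little of that row reduces the number of full columns.

Suppose $T$ contains a cycle with $2m$ edges. Some non-zero perturbation on those edges preserves the $m$ row sums and $m-1$ of the loads. If it changes the remaining load, a small step with the right sign makes that column non-full. If it does not, we can follow it until an edge leaves the support. Both cases contradict our choice, so $T$ is a tree.

Finally, $|B|K=\sum_{e\in T} f_ew_e<|A|K$. ∎

### 5.2 The generated set

Let $G$ be the least set that contains $1$ and contains $K$ whenever $(T,w,K)$ is balanced with weights in $G$. Let $C$ be its closure in $\mathbb R$. By Lemma 5.4(2), $G\cup\{\infty\}$ is closed under $\mathrm{mk}$. All finite values $W^n(z)$ therefore lie in $G$, and Lemma 4.2 gives
$$\mathcal S_d\subseteq C.\tag{3}$$

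**Proposition 5.5.**

1. *$C$ is well-ordered.*
2. *A number $K>1$ lies in $C$ if and only if some $(T,w,K)$ is balanced with weights in $C$.*
3. *Every element of $C$ is algebraic.*
4. *$C$ is closed under addition, and its second element is $d/(d-1)$. For $d=2$, it is the set of positive integers.*

*Proof.* (1) We adapt the argument of [BNP24, Prop. 2.1]. Suppose $G$ has a strictly decreasing sequence. The infimum $x$ of the limits of such sequences is again such a limit, and $G\cap[1,x]$ is well-ordered.

Given $y\in G$ above $x$, descend through a derivation of $y$ as long as some weight exceeds $x$. Weights never exceed the value they generate. We therefore reach an element of $(x,y]$ generated from weights at most $x$.

Hence there are balanced triples $(T,w^t,K_t)$ with one tree $T$, weights in $G\cap[1,x]$, and $K_t$ strictly decreasing. Along a subsequence every weight is non-decreasing. This contradicts Corollary 5.3 with $S=\emptyset$. So $G$ is well-ordered, and so is its closure.

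(2) "Only if" follows by taking limits of balanced triples. For "if", part (1) lets us write $w$ as a non-decreasing limit of weights $w^n$ in $G$. Then $K=\mathrm{mk}(\widehat w)=\sup_n\mathrm{mk}(\widehat{w^n})\in C$.

(3) Suppose $K$ is the least transcendental element, and take a balanced tree from (2). Its light weights are algebraic. Keep them fixed and give every other edge weight $K'$. By Corollary 5.3, this tree is balanced with value $K'$ only for $K'=K$. So $K$ is definable in the ordered field of reals from algebraic parameters. By the Tarski–Seidenberg theorem it is algebraic.

(4) Two rows joined to one column give $K=w_1+w_2$, and for $d=2$ this is the only shape. For the second element, use rows $0,\dots,d-1$, columns $1,\dots,d-1$ and unit weights. Row $i$ sends $i/(d-1)$ to column $i$ and the rest to column $i+1$. Every load is $d/(d-1)$, which is the least possible value by (2). ∎

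## 6 A Program for Every Ratio

To reverse (3), we must realize a prescribed matrix of values, although each run sees only its own roll. We let further rolls select a matrix entry publicly. Each run then records whether that entry agrees with its own roll.

Fix $K\in C\setminus\{1\}$. For each $v\in C\setminus\{1\}$, choose a balanced tree of value $v$ with weights in $C$, and let $w^v$ be its matrix from Lemma 5.4(1). Consider the following code, with input $\mathit{side}\in\{1,2\}$.

```
v ← K;  on ← true
while v ∉ {1, ∞}:
    y ~ U_d
    a ~ U_d;  branch on a
    b ~ U_d;  branch on b
    on ← on ∧ (y = (if side = 1 then a else b))
    v ← w^v[a, b]
t ← (v = ∞) ∧ (on ⇔ side = 1)
```

Here "branch on $a$" is a sequence of tests $a=1,\dots,a=d$ with empty bodies. It forces the two runs to agree on $a$.

The finite entries of $w^v$ are at most $v$. By well-ordering and König's lemma, $v$ takes only finitely many values. Every $w^v$ has an infinite entry, so the loop terminates almost surely.

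**Lemma 6.1.** *Let the first run have $\mathit{side}=1$ and the second $\mathit{side}=2$. Let $K<L\le\infty$. Suppose positions after this code have value $L$ when $t_1\wedge\neg t_2$, and value $1$ otherwise. Then the position before the code has value $K$.*

*Proof.* The condition $t_1\wedge\neg t_2$ says that $v=\infty$ and both flags $\mathit{on}$ are true. Once either flag is false, identity couplings give value $1$.

Let $V(v)$ be the value at the loop head with both flags true. For a roll followed by a branch, the off-diagonal entries are infinite, so its value is the largest diagonal entry. After rolls $y_1,y_2$, both flags survive only if $(a,b)=(y_1,y_2)$. Hence $V$ is the least solution of
$$V(1)=1,\qquad V(\infty)=L,\qquad V(v)=\mathrm{mk}\big((V(w^v_{ab}))_{a,b}\big).$$
Since $\mathrm{mk}(w^v)=v$, induction on the approximants gives $V(v)\le v$.

Suppose $v\le K$ is least with $K'=V(v)<v$. A schedule for $K'$ cannot use an entry $L$. On the rows of the tree chosen for $v$, it is therefore supported on that tree. Put $u'_e=V(w^v_e)/K'$. This equals $1$ on heavy edges, and equals $w^v_e/K'>w^v_e/v$ on light ones. That contradicts Lemma 5.2. ∎

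**Theorem 6.2 (Realization).** *$\mathcal S_d=C$, and each element is attained with two inputs and finitely many reachable states. If $K\in C$ and $1<K<M=d^m$, then $MK$ is attained with a symmetric adjacency relation.*

*Proof.* A constant program attains $1$. For $K>1$, follow the code by one more roll. Return $1$ if $t$ holds and this roll shows $1$, and return $0$ otherwise. Let $\Delta$ consist of the single pair $(\mathit{side}=1,\mathit{side}=2)$.

For output $1$, Lemma 6.1 with $L=\infty$ gives value $K$. For output $0$, use identity couplings until the last roll. In each run, $d$ or $d-1$ faces then give output $0$. The subset coupling costs at most $\ln\frac d{d-1}\le\ln K$. With (3), this proves the first claim.

For the second claim, add $m$ rolls before the code, $m$ rolls after it, and one final roll. Return $1$ if all of the following hold, and $0$ otherwise:

- $\mathit{side}=1$, or the first $m$ rolls all show $1$;
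- $t$ holds, or the later $m$ rolls all show $1$;
- the final roll shows $1$.

Consider output $1$ with sides $(1,2)$. Suppose a roll is irrelevant to the first run, which can still return $1$, but must show $1$ in the second. Then all $d$ jobs go to one machine, and the value is multiplied by $d$. So Lemma 6.1 applies with $L=M$, and the first block of rolls raises the value from $K$ to $MK$.

With sides $(2,1)$, force the second run's later $m$ rolls to show $1$, and use identity couplings elsewhere. This costs $\ln M$. Output $0$ costs at most $\ln\frac d{d-1}$ in either direction, as before. The certified ratio is $MK$. ∎

## 7 The Order Type of the Spectrum

A heavy edge corresponds to an iteration of the loop in §6 that leaves $v$ unchanged. It turns the equation for $K$ into a fixed-point equation. Each additional heavy edge accounts for one more level of the Veblen hierarchy, and there can be $2d-4$ of them.

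**Theorem 7.1.** *For $d\ge3$, $C$ has order type $\varphi_{2d-4}(0)$, and $C\cap[1,2)$ has order type $\varphi_{2d-5}(0)$.*

The proof is in Appendix A.

*Proof of Theorem 1.1.* Parts (1)–(3) follow from Proposition 5.5 and Theorems 6.2 and 7.1. The ratios attained with symmetric adjacency lie in $C$. They include $1$ and a scaled copy of $C\cap(1,d^m)$ for every $m$, so their order type equals that of $C$. ∎

Every element of the spectrum is followed by a gap, but the gaps shrink very fast. By (1), for $d\ge3$ the spectrum contains $1+x$ for every fusible number $x$. Erickson, Nivasch and Xu [ENX22, Thm. 1.2] show that for $n\ge8$, consecutive fusible numbers in $[n,\infty)$ differ by at most $1/F_{\varepsilon_0}(n-7)$, where $F$ is the fast-growing hierarchy. The same bound therefore holds for the gaps of $\mathcal S_d$ above $n+1$.

## 8 Implementations with Nearly Optimal Proofs

We now prove Theorem 1.2. Let $d$ be even and large, and put $\sigma=1/\lceil\sqrt d\rceil$. All implied constants are absolute. The sampler below eliminates candidate outputs gradually, in such a way that a more likely candidate is at least as likely to survive each round.

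**Lemma 8.1 (Elimination sampler).** *For each $N$ there is a straight-line sampler with $N+1$ rolls, defined for finite distributions $q$ whose positive entries are at least $\sigma2^{-N}$, such that:*

1. *its output distribution satisfies $\widetilde q_j=(1+O(\sigma))q_j$ for every $j$;*
2. *if $q_j\le\lambda q'_j$ with $\lambda\ge1$, then runs on $q$ and $q'$ have a winning strategy for $j$ with budget $\ln\lambda+O(\sigma)$.*

*Proof.* Put $s_i=\sigma2^{i-N}$ for $0\le i\le N$. The candidates are the $j$ with $q_j>0$. If $q_j\ge\sigma$, let $r_j=q_j$. If $s_{i-1}\le q_j<s_i$, let $r_j$ be $q_j$ rounded down to a multiple of $s_i/d$. Since $d$ is even, this keeps $r_j\ge s_{i-1}$. In both cases $(1-2/d)q_j\le r_j\le q_j$.

Define the *size* of $j$ after round $i$ as $\max(r_j,s_i)$, and put
$$\theta_i(r)=\frac{\max(r,s_{i-1})}{\max(r,s_i)}.$$
This function is non-decreasing in $r$, and $d\,\theta_i(r_j)$ is an integer.

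In round $i=1,\dots,N$, give each remaining candidate $d\,\theta_i(r_j)$ faces, in consecutive blocks that wrap around the die. Roll, and keep the candidates that own the resulting face.

A round preserves the expected total size. Candidates with $r_j\ge s_i$ own every face. All others have new size $s_i$, and their number varies by at most one between faces. So the total size changes by at most $s_i$. After round $N$ it equals some $Z$ with $|Z-1|\le2/d+2\sigma$.

For the last roll, partition the faces among the survivors. Give $j$ a number $n_j$ of faces within $1$ of $d\max(r_j,\sigma)/Z$. Since $1/d=O(\sigma^2)$,
$$n_j/d=(1+O(\sigma))\max(r_j,\sigma).$$
Also
$$\max(r,\sigma)\prod_{i=1}^N\theta_i(r)=r\qquad(r\ge s_0).\tag{4}$$
These two identities prove (1).

For (2), use subset couplings for as long as $j$ survives in the first run. They keep $j$ alive in the second run, and at the last roll they make the second run return $j$ if the first does. Once $j$ is absent from the first run, use identity couplings.

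If $r_j\le r'_j$, the rounds are free and the last roll costs $O(\sigma)$. If $r_j>r'_j$, every factor in (4) is at least as large for $r_j$ as for $r'_j$. The costs then sum to at most $\ln(r_j/r'_j)+O(\sigma)\le\ln\lambda+O(\sigma)$. ∎

*Proof of Theorem 1.2.* Choose $N$ so that $\sigma2^{-N}$ is at most half of every positive probability of the mechanism. Write Lemma 8.1(1) as $|\widetilde q-q|\le c_1\sigma q$, coordinatewise, and take $d$ large enough that $4c_1\sigma\le1/2$.

For an input with output distribution $p$, define
$$q^0=p,\qquad q^{t+1}=p+2\big(q^t-\widetilde{q^t}\big).$$
By induction, $q^t$ sums to one and $|q^t-p|\le4c_1\sigma p$, so it is a valid argument for the sampler. The recursion telescopes to
$$\sum_{t\ge0}2^{-t-1}\,\widetilde{q^t}=p.$$

The program counts the rolls $t$ before the first even face, and then runs the sampler on $q^t$. Its output distribution is exactly $p$. Couple the counting loop identically. For adjacent inputs, each entry of the first run's $q^t$ is at most $e^\epsilon(1+O(\sigma))$ times the corresponding entry of the second run's. Lemma 8.1(2) finishes the proof. ∎

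If the mechanism's probabilities are rational, all expressions in this program are computable. We make no claim about its running time.

## 9 Related Work

**Coupling proofs of privacy.** Variable approximate couplings, the game and its soundness are due to Albarghouthi and Hsu [AH18], who build on [BGG+16, ZK17]. Tschantz, Kaynar and Datta [TKD11] track a decreasing privacy budget along matched transitions of automata. Xu, Chatzikokolakis and Lin [XCL14] refine this with amortized costs. Kumar and Ramesh [KR01] prove a limitation of step-by-step couplings in a different setting, the mixing time of a Markov chain. Susag and Hsu [SH26] verify bit-level privacy implementations by computing output probabilities, a method to which our lower bounds do not apply.

**Fusible numbers.** The closest mathematical results are those of Erickson, Nivasch and Xu [ENX22] and of Bufetov, Nivasch and Pakhomov [BNP24]. The former show that the fusible numbers have order type $\varepsilon_0$. The latter record Friedman's observation that finitely many monotone operations, applied only when they exceed their arguments, generate a well-ordered set. They prove that $(x_1+\dots+x_n+1)/n$ generates order type $\varphi_{n-1}(0)$. They also prove this upper bound for any single monotone $n$-ary operation that is linear or, more generally, "tame".

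Our upper bound borrows their idea of classifying fixed points by the number of arguments that are identified. Their theorems do not give Theorem 7.1. The largest averaging operation that arises directly from a balanced tree has $n=d-1$, which yields only $\varphi_{d-2}(0)$. Our operations have up to $2d-2$ arguments, for which a bound of their form would be $\varphi_{2d-3}(0)$.

**Scheduling and sampling.** Definition 4.1 is the parametric linear program of Lenstra, Shmoys and Tardos [LST90] for unrelated machines, and Lemma 5.4(2) is a variant of their analysis of its vertices. The cyclic assignment in §8 is McNaughton's wrap-around rule [McN59]. Correcting an approximate sampler by a geometric mixture is an idea familiar from Bernoulli factories [KO94].

## 10 Conclusions and Future Work

For programs that roll a fixed fair die, the ratios certified by optimal coupling strategies are exactly the values generated by balanced trees, together with their limits. They are the positive integers for a coin, and a set of order type $\varphi_{2d-4}(0)$ for $d\ge3$.

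Two questions remain open. For large even $d$, the worst-case loss of the best implementation of a finite mechanism lies between $1/d$ and $O(d^{-1/2})$, and we do not know its true order. For symmetric adjacency, we have determined the order type of the spectrum but have not described all its elements.

## References

- [ABDG25] M. Avanzini, G. Barthe, D. Davoli, B. Grégoire. A quantitative probabilistic relational Hoare logic. POPL 2025.
- [AH18] A. Albarghouthi, J. Hsu. Synthesizing coupling proofs of differential privacy. POPL 2018. arXiv:1709.05361.
- [BEH+19] G. Barthe, T. Espitau, J. Hsu, T. Sato, P.-Y. Strub. Relational ⋆-liftings for differential privacy. *LMCS* 15(4), 2019.
- [BGG+16] G. Barthe, M. Gaboardi, B. Grégoire, J. Hsu, P.-Y. Strub. Proving differential privacy via probabilistic couplings. LICS 2016.
- [BNP24] A. I. Bufetov, G. Nivasch, F. Pakhomov. Generalized fusible numbers and their ordinals. *Ann. Pure Appl. Logic*, 2024. arXiv:2205.11017.
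- [BV18] V. Balcer, S. Vadhan. Differential privacy on finite computers. ITCS 2018.
- [CKS20] C. Canonne, G. Kamath, T. Steinke. The discrete Gaussian for differential privacy. NeurIPS 2020.
- [dJP77] D. de Jongh, R. Parikh. Well-partial orderings and hierarchies. *Indag. Math.* 39, 1977.
- [ENX22] J. Erickson, G. Nivasch, J. Xu. Fusible numbers and Peano Arithmetic. *LMCS* 18(3), 2022. arXiv:2003.14342.
- [KO94] M. Keane, G. O'Brien. A Bernoulli factory. *ACM TOMACS* 4(2), 1994.
- [KR01] V. S. A. Kumar, H. Ramesh. Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Struct. Algorithms* 18, 2001.
- [LST90] J. K. Lenstra, D. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.* 46, 1990.
- [McN59] R. McNaughton. Scheduling with deadlines and loss functions. *Management Sci.* 6, 1959.
- [SH26] Z. Susag, J. Hsu. Verifying ε-differential privacy bit by bit. arXiv:2611.41787, 2026.
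- [TKD11] M. C. Tschantz, D. Kaynar, A. Datta. Formal verification of differential privacy for interactive systems. MFPS 2011.
- [XCL14] L. Xu, K. Chatzikokolakis, H. Lin. Metrics for differential privacy in concurrent systems. FORTE 2014.
- [ZK17] D. Zhang, D. Kifer. LightDP: Towards automating differential privacy proofs. POPL 2017.

## A Omitted Proofs

We prove Theorem 7.1. Fix $d\ge3$ and put $k=2d-4$. Enumerate $C$ increasingly as $(c_\gamma)$, with $c_0=1$. Since $C$ is closed, this enumeration is continuous at limit ordinals.

### A.1 The upper bound

We use two consequences of [dJP77]. A finite union of well-ordered sets of reals has order type at most the natural sum of their order types. The image of a subset of the Cartesian power $\beta^n$ under a coordinatewise monotone real function has order type at most the $n$-fold natural product of $\beta$. Ordinals of the form $\omega^{\omega^\alpha}$ are closed under natural sum and product.

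Let $O_0$ be the class of non-zero ordinals and $O_1$ the class of ordinals $\omega^{\omega^\alpha}$. For $m\ge2$, let $O_m$ be the range of $\varphi_{m-1}$. If $\gamma\in O_{m+1}$, then $\gamma\in O_1$, and $O_m\cap\gamma$ has order type $\gamma$.

**Lemma A.1.** *If $\gamma\in O_m$ and $c_\gamma$ exists, then some balanced $(T,w,c_\gamma)$ has weights in $C$ and at least $m$ heavy edges.*

*Proof.* The case $m=0$ is Proposition 5.5(2). Assume the claim for $m$, and let $\gamma\in O_{m+1}$ and $x=c_\gamma$. For each $\alpha\in O_m\cap\gamma$, fix a balanced tree for $c_\alpha$ and a set $S$ of $m$ heavy edges in it.

For $1\le y<x$, put
$$Z_y=\{c_\alpha:\alpha\in O_m\cap\gamma,\ c_\alpha>y\}.$$
This is a non-empty final segment of a set of order type $\gamma$. Since $\gamma$ is additively indecomposable, $Z_y$ has order type $\gamma$.

Suppose that for every element of $Z_y$, all weights outside $S$ are at most $y$. For fixed $(T,S)$, Corollary 5.3 makes the value a monotone function of those weights. There are finitely many pairs $(T,S)$, and $C\cap[1,y]$ has order type below $\gamma$. The two facts above then give $Z_y$ an order type below $\gamma$, a contradiction.

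So for every such $y$, one of the chosen trees has value below $x$ and an edge $e\notin S$ of weight above $y$. Let $y$ increase to $x$. Pass to a subsequence on which $T,S,e$ are constant and the weights converge. The limit is balanced with value $x$, its weights lie in $C$, and all edges of $S\cup\{e\}$ are heavy. ∎

No balanced tree has $k+1$ heavy edges, and $\varphi_k(0)\in O_{k+1}$. Hence $C$ has order type at most $\varphi_k(0)$.

### A.2 The lower bound

Let $\rho(c_\gamma)$ be the last exponent in the Cantor normal form of $\gamma$, with $\rho(c_0)=0$. This is the Cantor–Bendixson rank. We have $\rho(c_\gamma)\le\gamma$, and:

> **(R)** $\rho(x)>\alpha$ if and only if $x$ is the limit of a strictly increasing sequence of points of $C$ of rank at least $\alpha$.

**A long path.** Take rows $0,\dots,d-1$ and columns $1,\dots,d-1$, and join column $i$ to rows $i-1$ and $i$. Number the edges of this path $0,\dots,k+1$, starting at row $0$. Let $u_0,\dots,u_{k+1}$ be their weights divided by $K$. Define
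$$\lambda_1=u_0,\qquad\xi_i=\frac{1-\lambda_i}{u_{2i-1}},\qquad\lambda_{i+1}=u_{2i}(1-\xi_i)\qquad(1\le i\le d-2),$$
and put $\Psi(u)=\lambda_{d-1}+u_{k+1}$.

Here $\lambda_i$ is the normalized load that column $i$ receives from row $i-1$, and $\xi_i$ is the share of row $i$ needed to fill that column. Thus the path is balanced if its weights lie in $[1,K]$, all $\xi_i$ lie in $[0,1]$, and $\Psi(u)=1$.

Fix $p\in C$ and put $K_0=p+1$. At $u^*=(p/K_0,1,\dots,1,1/K_0)$ we have $\lambda_i=p/K_0$, $\xi_i=1/K_0$ and $\Psi=1$. The recursion shows that near $u^*$, all $\xi_i$ lie in $(0,1)$ and all partial derivatives of $\Psi$ are positive.

For $0\le m\le k$ and $y=(y_0,\dots,y_{k-m})$, put
$$\psi_m(y;K)=\Psi\big(y_0/K,\dots,y_{k-m}/K,\underbrace{1,\dots,1}_m,1/K\big).$$
Near $y=(p,K_0,\dots,K_0)$ and $K=K_0$, its derivative is positive in each $y_i$ and negative in $K$. Choose a small $\delta\in(0,1)$, and set
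$$I=(K_0-\delta,K_0],\qquad Q_m=(p-\delta,p]\times I^{k-m}.$$
By the implicit function theorem, for $y\in Q_m$ the equation $\psi_m(y;K)=1$ has a unique solution $h_m(y)$ in a fixed small interval containing $I$. The function $h_m$ is continuous, strictly increasing in each variable, and at most $K_0$. Also $h_k(p)=K_0$.

We need two further properties.

**(P1)** If $y\in Q_0$ has coordinates in $C$ and $h_0(y)\ge\max y$, then $h_0(y)\in C$. This follows from Proposition 5.5(2).

**(P2)** Let $m\ge1$, $y\in Q_m$, $x_0\in I$ and $x_0<h_m(y)$. Then $x_{t+1}=h_{m-1}(y,x_t)$ increases strictly to $h_m(y)$.

To see (P2), note that $\psi_{m-1}(y,x;x)=\psi_m(y;x)$. So the increasing map $x\mapsto h_{m-1}(y,x)$ has $h_m(y)$ as its only fixed point in $I$, and it exceeds $x$ below that point.

Call $(y,x)$ *$m$-admissible* if $y\in Q_m$, $x\in I$, all their coordinates lie in $C$, and $\max y\le x<h_m(y)$.

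**Lemma A.2.** *Let $1\le m\le k$, let $(y,x)$ be $m$-admissible, and let $z$ be the last coordinate of $y$. Then $h_m(y)\in C$, and*
$$\rho(h_m(y))>\rho(x),\qquad\rho(h_m(y))\ge\varphi_{m-1}(\rho(z)).$$

*Proof.* We use induction on $m$. Let $(x_t)$ be the sequence of (P2) with $x_0=x$.

*Step 1: iterating.* Let $m=1$. By (P1), every $x_t$ lies in $C$, and hence so does $h_1(y)$. The map $x'\mapsto h_0(y,x')$ is continuous and strictly increasing. On a small left neighborhood of $x_t$ its values exceed $x_t$, so by (P1) it sends the points of $C$ there into $C$. By (R) and induction on rank, such a map does not lower ranks. Thus $\rho(x_{t+1})\ge\rho(x_t)$, and (R) gives
$$\rho(h_1(y))\ge\rho(x)+1.\tag{5}$$

Now let $m\ge2$. Inductively in $t$, the pair $((y,x_t),x_t)$ is $(m-1)$-admissible. Therefore $x_{t+1}\in C$, and
$$\rho(x_{t+1})>\rho(x_t),\qquad\rho(x_{t+1})\ge\varphi_{m-2}(\rho(x_t)).$$
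The supremum of these ranks is a fixed point of $\varphi_{m-2}$ above $\rho(x)$. So $h_m(y)\in C$, and by (R),
$$\rho(h_m(y))\ge\text{the least value of }\varphi_{m-1}\text{ that exceeds }\rho(x).\tag{6}$$
This proves the first two claims.

*Step 2: varying $z$.* We show by induction on $\alpha$ that every $m$-admissible pair with $\rho(z)\ge\alpha$ satisfies
$$\rho(h_m(y))\ge\begin{cases}\rho(x)+\omega^\alpha&\text{if }m=1,\\ \varphi_{m-1}(\alpha)&\text{if }m\ge2.\end{cases}$$
The case $\alpha=0$ follows from (5) and (6).

Let $\alpha'<\alpha$. By (R), there are points $z_1<z_2<\cdots$ of $C$, of rank at least $\alpha'$, that converge to $z$. Let $y^i$ be $y$ with $z$ replaced by $z_i$. After dropping finitely many terms, $y^i\in Q_m$ and $x<h_m(y^1)$. Put $x^0=x$ and $x^i=h_m(y^i)$. By Step 1 and induction on $i$, the pairs $(y^i,x^{i-1})$ and $(y,x^i)$ are $m$-admissible.

If $m=1$, the hypothesis for $\alpha'$ gives $\rho(x^i)\ge\rho(x)+\omega^{\alpha'}\cdot i$. Applying (5) to every $(y,x^i)$ yields $\rho(h_1(y))\ge\rho(x)+\omega^{\alpha'+1}$.

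If $m\ge2$, the hypothesis gives $\rho(x^1)\ge\varphi_{m-1}(\alpha')$. Applying (6) to $(y,x^1)$ yields $\rho(h_m(y))\ge\varphi_{m-1}(\alpha'+1)$.

Taking the supremum over $\alpha'<\alpha$ completes both inductions. ∎

### A.3 Proof of Theorem 7.1

Iterating (1) with $q=r=s=1$ shows that $2-2^{-n}\in C$ for all $n\ge0$. Since $C$ is closed under addition, every integer $p+1\ge2$ is a limit of smaller points of $C$. For each positive integer $p$, there is thus an $x$ such that $((p),x)$ is $k$-admissible. Lemma A.2 gives
$$\rho(p+1)\ge\varphi_{k-1}(\rho(p)).$$
So $\rho(n+1)$ is at least the $n$-th iterate of $\varphi_{k-1}$ at $0$. These iterates have supremum $\varphi_k(0)$. With §A.1, the order type of $C$ is exactly $\varphi_k(0)$.

Finally, let $\gamma=\varphi_{k-1}(0)$. Since $\rho(2)\ge\gamma$, we have $c_\gamma\le2$. On the other hand $\gamma\in O_k$, so Lemma A.1 gives a balanced tree for $c_\gamma$ with at least $k$ heavy edges. It has exactly two light edges $e,e'$. By (2),
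$$\Big(1-\frac{w_e}{c_\gamma}\Big)+\Big(1-\frac{w_{e'}}{c_\gamma}\Big)\ge1,$$
and so $c_\gamma\ge w_e+w_{e'}\ge2$. Hence $c_\gamma=2$, and $C\cap[1,2)$ has order type $\varphi_{2d-5}(0)$. ∎
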